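# Minimax rates for the dispersion function of SDEs with unknown drift, driven by symmetric stable Lévy motions of index below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Qian studied kernel estimation of the drift of a stable-driven SDE and set aside the dispersion function as a much harder problem. We determine its pointwise minimax rate, up to a subpolynomial factor, for symmetric noise of known index $\alpha<1$. The process is stationary, the drift is dissipative, and the dispersion is bounded above and below. The drift and the dispersion have Hölder smoothness $s\ge1$ and $\gamma\ge1$. For $n$ observations with step $\Delta=n^{-\kappa}$, $1/2<\kappa<1$, and horizon $T=n\Delta$, the rate is
$$n^{-\frac{\gamma}{2\gamma+1}}\ \vee\ \big(T(n^s/\Delta)^\alpha\big)^{-\frac{\gamma}{2\gamma+1}}\ \vee\ T^{-\frac{\gamma}{1-\alpha}}.$$
The middle term is the cost of not knowing the drift. It exceeds the first exactly when $\alpha<\kappa/(s+\kappa)$, and in that range our bounds match up to logarithms.

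## 1. Introduction

Let $X$ be a stationary solution of the stochastic differential equation (SDE)
$$dX_t=b(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t,\tag{1.1}$$
where $Z$ is a Lévy process with $Ee^{ivZ_t}=e^{-t|v|^\alpha}$ and $0<\alpha<1$. The drift $b$ and the dispersion $\sigma>0$ are unknown functions. The data are $x_i=X_{i\Delta}$, $i=0,\dots,n$, and $T=n\Delta$. We ask how accurately $\sigma$ can be estimated at a given point, which we take to be $0$.

The question comes from Long and Qian [9]. They obtained the limit law of the Nadaraya–Watson estimator of $b$ for $\alpha\ge1$ and showed, under a condition on the design, that it is inconsistent for $\alpha\le1$. They described the nonparametric estimation of $\sigma$ as much harder and left it open. Their proposal for estimating $\alpha$ [9, Remark 2.7] needs such an estimator, built without knowledge of $b$.

When the coefficients are parametric, estimators for (1.1) are available from Masuda [10] and Clément and Gloter [3]. Kulyk and Masuda [8] treat a parametric drift with unknown dispersion. Mies [12] estimates a state-dependent jump activity and the drift nonparametrically, and Todorov [16] reduces the effect of the drift by differencing consecutive increments. We know of no minimax result for $\sigma$ in the present setting.

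For Brownian noise the rate for the dispersion is $n^{-\gamma/(2\gamma+1)}$ (see Hoffmann [6]), and the drift is negligible over one step. For $\alpha<1$ the drift moves the process by order $\Delta$, while the noise typically moves it by only $\Delta^{1/\alpha}$. We show that an unknown drift effectively hides all jumps smaller than $\Delta n^{-s}$. The effective sample size is then the number of larger jumps. For small $\alpha$ this is polynomially smaller than $n$, whatever the fixed smoothness $s$.

The closest earlier results concern variance estimation in regression with a rough mean: see Hall and Carroll [5], Wang, Brown, Cai and Levine [17], and Shen, Gao, Witten and Han [15]. We take from [15, 17] the idea of hiding the noise behind a random mean. Perturbations of a vector field at the sampling wavelength appear in the lower bounds of Schötz and Siebel [14] for ordinary differential equations.

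Two difficulties are new here. The design points are themselves the responses, and the random mean must be the flow map of a smooth vector field. We handle the first by a pointwise inequality between three likelihoods, and the second by a multiscale random change of the space variable.

Section 2 contains the results, the estimator and an example. The proofs are in Section 3. The letters $c,C$ denote positive constants that depend only on $\alpha,\kappa,s,\gamma,L$, and $n$ is always large.

## 2. Minimax properties of dispersion estimators

**Definition 2.1.** For $r\ge1$ put $k=\lceil r\rceil-1$ and
$$\|g\|_{(r)}=\sum_{j=1}^k\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^{r-k}}.$$

Fix $s,\gamma\ge1$ and $L>1$. Our assumptions are as follows.

**(C.1)** $|b(0)|\le L$, $\|b\|_{(s)}\le L$ and $\|\sigma\|_{(\gamma)}\le L$.

**(C.2)** $1/L\le\sigma\le L$.

**(C.3)** $xb(x)\le L-x^2/L$ for all $x$.

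**(C.4)** $Z$ is symmetric with known index $\alpha\in(0,1)$, and $\Delta=n^{-\kappa}$ with $1/2<\kappa<1$.

Let $\Theta$ be the set of pairs $(b,\sigma)$ satisfying (C.1)–(C.3), and let $P_{b,\sigma}$ be the stationary law. By Lemma 3.2 below, these models satisfy the Lipschitz, boundedness and mixing conditions (A.1)–(A.3) of [9]. Under (C.4), $T\to\infty$ and $n\Delta^2\to0$. Set
$$u=\Delta n^{-s},\qquad N=n\wedge Tu^{-\alpha},\qquad r_n=N^{-\frac{\gamma}{2\gamma+1}}\vee T^{-\frac{\gamma}{1-\alpha}},\qquad \alpha_*=\frac{\kappa}{s+\kappa}.$$
Then $N<n$ if and only if $\alpha<\alpha_*$.

**Theorem 2.2.** *Assume (C.4), and let $L$ exceed a constant depending only on $s$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\sigma_n}\ \sup_{(b,\sigma)\in\Theta}P_{b,\sigma}\Big(|\tilde\sigma_n-\sigma(0)|\ge\frac{c\,r_n}{\log n}\Big)>0,$$
*where the infimum is over all estimators. The logarithm can be omitted if $\alpha\ge\alpha_*$.*

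**Theorem 2.3.** *Assume (C.4). The estimator $\hat\sigma_n$ defined below satisfies*
$$\sup_{(b,\sigma)\in\Theta}P_{b,\sigma}\big(|\hat\sigma_n-\sigma(0)|>\Lambda_nr_n\big)\to0,$$
*where $\Lambda_n=(\log n)^C$ if $\alpha<\alpha_*$, and $\Lambda_n=\exp(C\sqrt{\log n})$ otherwise. If $b$ is known, a simpler estimator satisfies this with $N$ replaced by $n$ and $\Lambda_n=\exp(C\sqrt{\log n})$.*

The estimator is built in three steps.

*Step 1: prediction.* Let $h=r_n^{1/\gamma}\log n$. Cut $[-h,h]$ into equal cells of length $d\asymp(\log n)^3/n$, and put
$$u_*=\Delta d^s+(\Delta\log^3n)^{1/\alpha}.$$
If $x$ has relative position $z\in[0,1]$ in its cell, let $\phi(x)=(1,z,\dots,z^{\lceil s\rceil-1})^\top$. Each cell carries $2\lceil\log n\rceil+1$ lists of indices, initially empty. For a list $\mathcal I$ let
$$V_{\mathcal I}=u_*^2\,\mathrm{Id}+\sum_{j\in\mathcal I}\phi(x_j)\phi(x_j)^\top.$$

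Take the indices $i<n$ with $|x_i|\le h$ in increasing order. If $\phi(x_i)^\top V_{\mathcal I}^{-1}\phi(x_i)>1$ for some list of the cell of $x_i$, add $i$ to the first such list. Otherwise call $i$ *usable*, and predict $x_{i+1}$ by a median over the lists of that cell:
$$\hat x_{i+1}=x_i+\operatorname*{median}_{\mathcal I}\ \phi(x_i)^\top V_{\mathcal I}^{-1}\sum_{j\in\mathcal I}\phi(x_j)(x_{j+1}-x_j).$$
Sorting observations by leverage is a device from linear bandits (see Auer [1]).

*Step 2: transformation.* Choose $A,J,K$ as follows, with $C_0$ a large constant:

- if $\alpha<\alpha_*$, take $A=4$, $J=\lceil2\log n\rceil$ and $K=\lceil C_0\rceil$;
- otherwise take $A=e^{\sqrt{\log n}}$ and $J=K=\lceil C_0\sqrt{\log n}\rceil$.

Let $\mathcal M=\{2j+k\alpha:0\le j\le J,\ 0\le k\le K\}\setminus\{0,\alpha\}$. Let $\eta$ have minimal norm in $L^2(0,1)$ subject to $\int v^\alpha\eta(v)dv=1$ and $\int v^p\eta(v)dv=0$ for $p\in\mathcal M$. With $U=Au_*\log n$, put
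$$\psi(y)=\int_0^1(1-\cos vy)\,\eta(v)\,dv,\qquad W_i=\frac{U^\alpha}{\Delta}\,\psi\Big(\frac{x_{i+1}-\hat x_{i+1}}U\Big).$$

*Step 3: smoothing.* Fit a polynomial of degree $\lceil\gamma\rceil-1$ to the usable pairs $(x_i,W_i)$ by least squares. If $\hat a$ is its value at $0$, set $\hat\sigma_n=(\hat a\vee0)^{1/\alpha}$. If the fit is not unique, set $\hat\sigma_n=1$.

**Remark 2.4.** For $\alpha\le1/2$ a plain median estimates the drift. Let $h'=(\Delta\vee T^{-1/(1-\alpha)})\log n$. By Lemma 3.2, with probability tending to one, order $nh'$ observations lie in $[-h',h']$. By Lemma 3.1, only $o_P(nh')$ of the following observations differ from the deterministic flow by more than $\Delta^2\log n$. So the median of the corresponding ratios $(x_{i+1}-x_i)/\Delta$ is $b(0)+O_P(h')$.

**Example 2.5.** Let $\sigma$ be Lipschitz, as in [9], and let $\Delta=n^{-2/3}$. Then
$$r_n=n^{-\min\{3,\,1+5\alpha\}/9}\quad\text{if }s=1,\qquad r_n=n^{-\min\{3,\,1+8\alpha\}/9}\quad\text{if }s=2.$$
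These are the two degrees of drift smoothness used in [9]. The rate $n^{-1/3+o(1)}$, available when $b$ is known, is lost exactly when $\alpha<2/5$ and $\alpha<1/4$, respectively.

For $\alpha\le1/2$, Remark 2.4 estimates $b(0)$ at the faster rate $n^{-1/(3-3\alpha)}\log n$. In this example the dispersion is therefore strictly harder to estimate than the drift.

## 3. Proofs

Write $a=\sigma^\alpha$, and let $\Phi_t$ be the flow of $\dot x=b(x)$. Let $\nu(z)=c_\alpha|z|^{-1-\alpha}$ be the Lévy density of $Z$. The generator of $X$ is
$$\mathcal Lg(x)=b(x)g'(x)+a(x)\int\big(g(x+z)-g(x)\big)\nu(z)\,dz.$$

The density $q_t$ of $Z_t$ satisfies the classical bounds
$$q_t(w)\asymp\frac{t}{(t^{1/\alpha}+|w|)^{1+\alpha}},\qquad |q_t'(w)|\le\frac{Cq_t(w)}{t^{1/\alpha}+|w|},\qquad|\partial_tq_t(w)|\le\frac{Cq_t(w)}t.\tag{3.1}$$
They follow from scaling and the series expansion of $q_1$ [13, Section 14]. In particular, multiplying $t$ or $w$ by $1+O(\Delta)$ multiplies $q_t(w)$ by $1+O(\Delta)$. Since $\alpha<1$, we also have
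$$E\min(|Z_t|/z,1)\le Ctz^{-\alpha},\qquad z>0.\tag{3.2}$$

### 3.1. Preliminary lemmas

An approximating kernel of the following form is used by Kulik [7], and two-sided heat kernel bounds are proved by Menozzi and Zhang [11]. We need a uniform relative error of order $t$, so we give a proof.

**Lemma 3.1.** *Let $\bar a_t(x)=\int_0^ta(\Phi_r(x))dr$ and $Q_t(x,y)=q_{\bar a_t(x)}(y-\Phi_t(x))$. For $(b,\sigma)\in\Theta$ and $0<t\le1$, the process has a transition density with*
$$e^{-Ct}Q_t(x,y)\le p_t(x,y)\le e^{Ct}Q_t(x,y).$$

*Proof.* Suppose first that $b,\sigma\in C^1$. We show that
$$|(\mathcal L_x-\partial_t)Q_t|\le CQ_t.\tag{3.3}$$

We have $(b\partial_x-\partial_t)\Phi_t=0$ and $(b\partial_x-\partial_t)\bar a_t=-a$. In the jump integral, replace the jump size $z'$ by $z=\Phi_t(x+z')-\Phi_t(x)$. Since $\Phi_t'=1+O(t)$, the Lévy density becomes $\varrho\nu$ with $|\varrho-1|\le Ct$. Put $\theta(z)=\bar a_t(x+z')\asymp t$ and $w=y-\Phi_t(x)$. Then $(\mathcal L_x-\partial_t)Q_t=a(x)(I_1+I_2)$, where
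$$I_1=\int\big[q_{\theta(0)}(w-z)-q_{\theta(0)}(w)\big](\varrho-1)\nu\,dz,\qquad I_2=\int\big[q_{\theta(z)}-q_{\theta(0)}\big](w-z)\,\varrho\nu\,dz.$$

Let $l=t^{1/\alpha}+|w|$. Splitting at $|z|=l/2$ and using (3.1) gives
$$|I_1|\le Ct\big(q_t(w)l^{-\alpha}+l^{-1-\alpha}\big)\le Cq_t(w).$$

For $I_2$, note that $|\theta(z_1)-\theta(z_2)|\le Ct(|z_1-z_2|\wedge1)$, and hence
$$|q_{\theta(z_1)}-q_{\theta(z_2)}|\le C(|z_1-z_2|\wedge1)\,q_t.$$
If $|w|\le t^{1/\alpha}$ or $|z-w|\ge|w|/2$, then $q_t(w-z)\le Cq_t(w)$. These cases contribute at most $Cq_t(w)\int(|z|\wedge1)\nu\,dz\le Cq_t(w)$.

It remains to integrate over $B=\{|z-w|<|w|/2\}$ when $|w|>t^{1/\alpha}$. In this case $q_t(w)\asymp t\nu(w)$. Replace successively $\varrho$ by $1$, $\theta(z)$ by $\theta(w)$, and $\nu(z)$ by $\nu(w)$. By (3.2), the three errors are at most a constant times
$$t\nu(w),\qquad t\nu(w),\qquad(|w|\wedge1)\,t|w|^{-\alpha}\nu(w).$$
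What is left is $\nu(w)\int_B[q_{\theta(w)}-q_{\theta(0)}](w-z)\,dz$. The integral over $\mathbb R$ vanishes, so passing to $B^c$ bounds this term by the third quantity as well. This proves (3.3).

For nonnegative $F\in C_c^\infty$, let $H(r)=E_x\int Q_{t-r}(X_r,y)F(y)\,dy$, with $H(t)=E_xF(X_t)$. Itô's formula for processes of finite variation and (3.3) give $|H'|\le CH$. The lemma follows in the $C^1$ case.

In general, mollify $b$ and $\sigma$. The constants are unchanged, the solutions converge in probability, and $Q_t$ converges. ∎

**Lemma 3.2.** *For $(b,\sigma)\in\Theta$ there is a unique invariant law $\mu$, and the stationary process is geometrically strongly mixing. The density of $\mu$ is at most $C$ on $\mathbb R$ and at least $c_0>0$ on $[-2,2]$.*

*Suppose the intervals $I_n\subset[-1,1]$ have lengths $l_n$ with $nl_n\to\infty$ and $Tl_n^{1-\alpha}\to\infty$. Then $cnl_n\le\#\{i<n:x_i\in I_n\}\le Cnl_n$ with probability tending to one, uniformly on $\Theta$.*

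*Proof.* The function $V(x)=(1+x^2)^{\alpha/4}$ is Lipschitz and $\alpha/2$-Hölder. So (C.3) gives $\mathcal LV\le C-cV$, and thus $P_1V\le e^{-c}V+C$. By Lemma 3.1, $p_1\le C$, and $p_1$ is bounded below on compact sets, uniformly on $\Theta$.

These are the drift and minorization hypotheses of Harris' theorem [4]. It gives a unique invariant law, with $\mu(V)\le C$ and
$$\|P_t(x,\cdot)-\mu\|_{TV}\le CV(x)e^{-ct}.$$
The bounds on the density follow from $\mu=\mu P_1$.

For $|x|\le1$, the quantity $|P_t(x,I_n)-\mu(I_n)|$ is at most $C(1\wedge l_nt^{-1/\alpha})$ if $t\le1$. It is at most $Cl_ne^{-ct}$ if $t\ge1$, because $P_1(\cdot,I_n)\le Cl_n$. The count therefore has mean of order $nl_n$ and variance at most $Cnl_n(1+l_n^\alpha/\Delta)=o(n^2l_n^2)$. ∎

### 3.2. Proof of Theorem 2.2

Let $P'_{b,\sigma}$ be the law of the solution with $X_0$ uniform on $[1,2]$. Lemma 3.2 gives $P_{b,\sigma}\ge c_0P'_{b,\sigma}$, so we may work with $P'$.

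Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. Fix a smooth $b_*$ that vanishes on $[-1,1]$ and equals $-x$ for $|x|\ge2$. For a sequence $h\to0$ to be chosen, put
$$\omega(x)=c_1h^\gamma\chi(3x/h),\qquad\sigma_0=1,\qquad\sigma_\pm=(1\pm\omega)^{-1/2}.$$
For small $c_1$ these dispersions satisfy (C.1) and (C.2), and $|\sigma_\pm(0)-1|\ge c_1h^\gamma/3$.

Let $\mathcal A=\{|\tilde\sigma_n-1|<c_1h^\gamma/6\}$. A lower bound of order $h^\gamma$ follows once we show that
$$\sup_bP'_{b,\sigma_0}(\mathcal A^c)+\sup_bP'_{b,\sigma_+}(\mathcal A)+\sup_bP'_{b,\sigma_-}(\mathcal A)\ge c,\tag{3.4}$$
where the suprema are over admissible drifts.

**The term $T^{-\gamma/(1-\alpha)}$.** Take $(b,\sigma)=(b_*,1)$. After hitting $[-h,h]$, the process stays in $[-2h,2h]$ for time $h^\alpha$ with probability at least $c$, by scaling. In stationarity it spends expected time at most $CTh$ in $[-2h,2h]$ before $T+1$. So it hits $[-h,h]$ by time $T$ with probability at most $CTh^{1-\alpha}$, under $P$ and hence under $P'$.

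For $h=c_2T^{-1/(1-\alpha)}$ with $c_2$ small, this probability is at most $1/2$. Off the hitting event, the solutions for $\sigma_0$ and $\sigma_+$ coincide on $[0,T]$. This proves (3.4) for this $h$.

**The term $N^{-\gamma/(2\gamma+1)}$.** Suppose that $\alpha<\alpha_*$; the other case is treated at the end. Then
$$\alpha(s+1)<1,\qquad N/n=\Delta u^{-\alpha},\qquad un\le\Delta.$$
Take $h=c_2(N\log^2n)^{-1/(2\gamma+1)}$.

Let $M$ be the largest integer with $2^M\le n/N$. For $4\le m\le M$ put
$$w_m=2^{-m}/n,\qquad u_m=2^{-m(s+1)}u.$$
We shall use that
$$u_m^\alpha\ge\Delta,\qquad u/w_m\le u^\alpha,\qquad u_m/w_m\le2^{-m}.\tag{3.5}$$

For each such $m$, each integer $0\le k<2^m$, and each dyadic interval of integers $I\subset[-n/2,n/2]$, define the *comb*
$$e_{m,k,I}(x)=\frac{u_m}{\log^3n}\sum_{j\in I}\chi\Big(\frac{x-j/n}{w_m}-k\Big).$$
There are at most $Cn^2$ combs, all supported in $[-2/3,2/3]$. Each point lies in the support of at most $C\log n$ combs of each scale $m$. For a coefficient vector $g$, let $\xi_g=\sum g_{m,k,I}\,e_{m,k,I}$. Then
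$$\|\xi_g'\|_\infty\le C\Delta|g|_\infty.\tag{3.6}$$

Let $G$ be a standard Gaussian coefficient vector, and put
$$\mathcal K=\{|g|_\infty\le3\sqrt{\log n}\}\subset\mathcal K'=\{\|\xi_g'\|_\infty\le1/2\}.$$
We have $P(G\in\mathcal K)\to1$. For $G\in\mathcal K'$ define
$$\tau=\mathrm{id}+\xi_G,\qquad b_0=b_*+1/T,\qquad b_G=b_0/\tau'.$$

If $G\in\mathcal K$, the function $\xi_G(\cdot/n)$ is $o(u)$ both uniformly and in $\|\cdot\|_{(s+1)}$. Hence
$$\|b_G-b_0\|_{(s)}=o(un^{s+1}/T)=o(1),$$
and $b_G$ is admissible when $L$ is large enough.

Let $\Phi^0$ be the flow of $b_0$. The flow of $b_G$ is $\tau^{-1}\circ\Phi^0_t\circ\tau$. On $[-1,1-1/n]$, the map $\Phi^0_\Delta$ is translation by $1/n$, which is the spacing of the teeth of a comb.

By subordination, $Z_\Delta$ has the law of $\sqrt S\zeta$, where $\zeta$ is standard normal and $S$ is an independent positive $(\alpha/2)$-stable variable. It satisfies $P(S>z^2)\asymp1\wedge\Delta z^{-\alpha}$. Take independent copies $(S_j,\zeta_j)$. For $\iota\in\{0,+,-\}$ and $G\in\mathcal K'$, consider the auxiliary chain with $x_0$ uniform on $[1,2]$ and
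$$\tau(x_{j+1})=\Phi^0_\Delta(\tau(x_j))+\varepsilon_j,\qquad\varepsilon_j=\sigma_\iota(x_j)\sqrt{S_j}\,\zeta_j.\tag{3.7}$$
Let $\mathbb Q_\iota$ be the joint law of $(\mathbf x,\mathbf S,G)$ on $\{G\in\mathcal K'\}$. It has mass $1-o(1)$.

The rest of the proof consists of four claims.

**Claim 1.** *Uniformly in $G\in\mathcal K$, the law of $(x_0,\dots,x_n)$ in (3.7) is within $o(1)$ in total variation of the law of the sample under $P'_{b_G,\sigma_\iota}$.*

*Proof of Claim 1.* The transition density of (3.7) is
$$q_{\Delta a(x)}\big(\tau(y)-\tau(\Phi_\Delta(x))\big)\,\tau'(y).$$
Here $\tau'=1+O(\Delta)$. Also $\bar a_\Delta=\Delta a\,(1+O(\Delta))$, because $a'b_G$ is bounded. By (3.1) and Lemma 3.1, the ratio of the two transition densities is $1+O(\Delta)$ uniformly. Each step contributes $O(\Delta^2)$ to the Kullback–Leibler divergence, and $n\Delta^2\to0$. ∎

Next we give the observer more information. Given $\mathbf x$, call a comb *active* if its support contains some $x_j$. Let $\mathcal V$ be the space of vectors $g$ that are supported on active combs and satisfy $\xi_g'(x_j)=0$ for all $j\le n$. Decompose $G=G^\parallel+G^\perp$ orthogonally, with $G^\parallel\in\mathcal V$, and let $O=(\mathbf x,\mathbf S,G^\perp)$.

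Since $\Phi^0_\Delta\circ\tau=\Phi^0_\Delta+\xi_G$, we have
$$\varepsilon_j=x_{j+1}-\Phi^0_\Delta(x_j)+\xi_G(x_{j+1})-\xi_G(x_j).$$
Thus $\boldsymbol\varepsilon=\rho+BG^\parallel$, where $\rho$ is a function of $O$ and $B:\mathcal V\to\mathbb R^n$ is given by $(Bg)_j=\xi_g(x_{j+1})-\xi_g(x_j)$. Put
$$D_\iota=\operatorname{diag}\big(\sigma_\iota^2(x_j)S_j\big),\qquad\Sigma_\iota=BB^\top+D_\iota,\qquad\lambda_i=S_i(\Sigma_0^{-1})_{ii}.$$
We shall use the identity
$$z^\top\Sigma_\iota^{-1}z=\min_{g\in\mathcal V}\big\{|g|^2+(z+Bg)^\top D_\iota^{-1}(z+Bg)\big\}.\tag{3.8}$$

Let $\Pi_\iota$ be the Gaussian law on $\mathcal V$ whose mean is the minimizer in (3.8) for $z=\rho$ and whose covariance is $(\mathrm{Id}+B^\top D_\iota^{-1}B)^{-1}$. Set $\pi_\iota=\Pi_\iota\{g:G^\perp+g\in\mathcal K'\}$. The event
$$\mathcal E=\Big\{\pi_+\ge\tfrac12,\quad\pi_-\ge\tfrac12,\quad\sum_{i<n}\omega(x_i)^2\lambda_i\le1\Big\}$$
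depends only on $O$.

**Claim 2.** *On events determined by $O$ and contained in $\mathcal E$, we have $\mathbb Q_++\mathbb Q_-\ge e^{-1}\mathbb Q_0$.*

*Proof of Claim 2.* In the joint density of $(\mathbf x,\mathbf S,G)$, the Jacobian $\prod_j\tau'(x_j)$ depends only on $O$, by the definition of $\mathcal V$. Fix $(\mathbf x,\mathbf S)$ and integrate out $G^\parallel$. This shows that $O$ has density $\ell_\iota\pi_\iota$ under $\mathbb Q_\iota$, with respect to a measure that does not depend on $\iota$, where
$$\ell_\iota=(\det\Sigma_\iota)^{-1/2}\exp\big(-\tfrac12\rho^\top\Sigma_\iota^{-1}\rho\big).$$

By (3.8), the quadratic form is a concave function of $D_\iota^{-1}$. Since $D_+^{-1}+D_-^{-1}=2D_0^{-1}$,
$$\rho^\top\Sigma_+^{-1}\rho+\rho^\top\Sigma_-^{-1}\rho\le2\rho^\top\Sigma_0^{-1}\rho.$$
By concavity of $\log\det$,
$$\log\frac{\det\Sigma_+\det\Sigma_-}{(\det\Sigma_0)^2}\le\operatorname{tr}\big[\Sigma_0^{-1}(D_++D_--2D_0)\big]=\sum_i\frac{2\omega(x_i)^2}{1-\omega(x_i)^2}\,\lambda_i.$$
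Together these give $\sqrt{\ell_+\ell_-}\ge\ell_0\exp\big(-\sum_i\omega(x_i)^2\lambda_i\big)$. On $\mathcal E$ it follows that
$$\ell_+\pi_++\ell_-\pi_-\ge\sqrt{\ell_+\ell_-}\ge e^{-1}\ell_0\pi_0.\qquad∎$$

**Claim 3.** *$\mathbb Q_0(\pi_+\wedge\pi_-<1/2)\to0$.*

*Proof of Claim 3.* We may assume that $G\in\mathcal K$ and $\sum_{j<n}\zeta_j^2\le2n$. At most $Cn\log^2n$ combs are active, so $\dim\mathcal V\le Cn\log^2n$ and $|G^\parallel|^2\le Cn\log^3n$.

Inserting $g=G^\parallel$ in (3.8) shows that the mean of $\Pi_\pm$ has squared norm at most $|G^\parallel|^2+4n$. The covariance of $\Pi_\pm$ is at most the identity. So $|g|^2\le Cn\log^3n$ with $\Pi_\pm$-probability at least $1/2$.

For such $g$ we have $|G^\perp+g|_\infty\le C(n\log^3n)^{1/2}$. Since $\kappa>1/2$, (3.6) gives $G^\perp+g\in\mathcal K'$. ∎

**Claim 4.** *For every $i<n$,*
$$\int_{\{G\in\mathcal K,\ |x_i|\le h\}}\lambda_i\,d\mathbb Q_0\le Ch\,\frac Nn\log^2n.$$

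*Proof of Claim 4.* Put $y_j=\tau(x_j)$. Under $\mathbb Q_0$, this chain starts uniformly on $[1,2]$ and satisfies $y_{j+1}=\Phi^0_\Delta(y_j)+\varepsilon_j$ with independent $\varepsilon_j\sim q_\Delta$. Its law does not involve $G$, and we continue it beyond time $n$. On $\mathcal K$ we have $|x_j-y_j|\le u$, so $|x_i|\le h$ implies $|y_i|\le2h$.

Let $\bar k=\lceil(n/N)\log^2n\rceil$, so that $\bar k/n=o(h)$. Fix $m$, write $w=w_m$, and set
$$i'=\min\{j>i:S_j>u_m^2\},\qquad\mathcal T=\bigcup_{j=0}^{\bar k}\,[\,j/n-5w,\ j/n+5w\,].$$
Let $\mathcal G_m$ be the event that the following three conditions hold:

- (a) $i'-i\le\bar k$ and $\sum_{i<j<i'}|\varepsilon_j|\le w/2$;
- (b) $y_l-y_i\notin\mathcal T$ for all $l<i$;
- (c) $y_{i'}-y_l\notin\mathcal T$ for all $i'<l\le i'+n$.

*Step 1: $\lambda_i$ is small on $\mathcal G_m$.* Suppose that $\mathcal G_m$ holds, $G\in\mathcal K$, $|y_i|\le2h$ and $|\varepsilon_i|\le u$. Let $y_*$ be the point of $w\mathbb Z$ nearest to $y_i$, and consider
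$$F(x)=\sum_{j=1}^{i'-i}\chi\Big(\frac{x-y_*-j/n}{w}\Big).$$
An interval of at most $n$ integers is a disjoint union of $O(\log n)$ dyadic intervals. Hence $F=\xi_g$ for some $g$ with $|g|^2\le Cu_m^{-2}\log^7n$.

Recall from (3.5) that $u=o(w)$. By (a),
$$|x_{i+j}-y_*-j/n|\le w+2u<2w,\qquad1\le j\le i'-i.$$
The point $x_i$ is outside the support of $F$ because $w\le1/(16n)$. All other observations are outside it by (b) and (c). Therefore
$$F(x_l)=1_{\{i<l\le i'\}},\qquad F'(x_l)=0,\qquad0\le l\le n.$$

After deleting inactive combs we have $g\in\mathcal V$. The vector $Bg$ has entry $1$ at $i$, entry $-1$ at $i'$ if $i'<n$, and zeros elsewhere. Apply (3.8) to the $i$-th unit vector, with the competitors $-g$ and $0$. Since $S_{i'}>u_m^2$, we obtain
$$\lambda_i\le R_m:=\min\{1,\ CS_iu_m^{-2}\log^7n\}.\tag{3.9}$$
The bound $\lambda_i\le1$ holds always.

*Step 2: returns of the chain.* The one-step kernel of $(y_j)$ is the kernel $Q_\Delta$ of the model $(b_0,1)$. Applying Lemma 3.1 twice, its $j$-step density is at most $Cq_{j\Delta}(y-\Phi^0_{j\Delta}(x))$ when $j\Delta\le1$. It is therefore at most $C$ for larger $j$. It also follows that every $y_j$ has density at most $C$.

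Conditionally on $S_j>u_m^2$, the density of $\varepsilon_j$ at $z$ is at most
$$C\min\{u_m^{-1},\,u_m^\alpha|z|^{-1-\alpha}\}\le Cq_{u_m^\alpha}(z).$$
The maps $\Phi_t^0$, $t\le1$, are uniformly bi-Lipschitz. So conditioning the first step in this way changes the time parameter of $q$ in the $j$-step bound from $j\Delta$ to $(j-1)\Delta+u_m^\alpha$. By (3.5), this lies in $[j\Delta,j\Delta+u^\alpha]$.

Now start the chain at $x\in[-1/2,1/2]$, with or without this conditioning. For $j\Delta\le1$ we have $\Phi^0_{j\Delta}(x)=x+j/n$. Hence, for every $j\ge1$, the $j$-step density on the set $x-\mathcal T\subset(-\infty,x+1/(2n)]$ is at most
$$\Gamma_j=C+C\min\big\{(j\Delta)^{-1/\alpha},\ (j\Delta+u^\alpha)(j/n)^{-1-\alpha}\big\}.$$
Put $z_j=(j\Delta)^{1/\alpha}n/j$, which is proportional to the positive power $j^{1/\alpha-1}$. Summing over dyadic blocks of $j$ gives
$$\sum_{j\le n}\Gamma_j\le Cn+Cn(un)^\alpha+Cn\sum_{j\ge1}\frac{\min(z_j^{-1},z_j^\alpha)}{j}\le Cn.\tag{3.10}$$

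A shift by $1/n$ matches all teeth of $\mathcal T$ but one. So the set $\mathcal T\setminus(\mathcal T+1/n+z)$ has Lebesgue measure at most
$$\delta(z)=10w+\bar k\min(|z|,10w).$$
By (3.2) and (3.5),
$$E\delta(\varepsilon_j)\le Cw\big(1+(u/w)^\alpha\log^2n\big)\le Cw.\tag{3.11}$$

*Step 3: $\mathcal G_m$ is likely.* We show that, on $\{|\varepsilon_i|\le u\}$,
$$P\big(|y_i|\le2h,\ \mathcal G_m^c\ \big|\ S_i,\varepsilon_i\big)\le Ch2^{-m}.\tag{3.12}$$
Note that $P(|y_i|\le2h)\le Ch$, and that $(y_l)_{l\le i}$ is independent of $(S_i,\varepsilon_i)$.

Condition (a) involves only later innovations. We have $P(i'-i>\bar k)\le e^{-c\log^2n}$ and
$$E\sum_{i<j<i'}|\varepsilon_j|=\frac{E[\,|\varepsilon_0|;\,S_0\le u_m^2\,]}{P(S_0>u_m^2)}\le Cu_m.$$
By (3.5), condition (a) fails with probability at most $C2^{-m}$.

Suppose that $|y_i|\le2h$ and (b) fails, and take the first offending $l$. Then $|y_l|\le3h$, so $l\ge1$, and
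$$y_i\in(y_l-\mathcal T)\setminus(y_{l-1}-\mathcal T).$$
This set has measure at most $\delta(\varepsilon_{l-1})$. Indeed, if $|\varepsilon_{l-1}|\le10w$ then $y_l-y_{l-1}=1/n+\varepsilon_{l-1}$, and otherwise $\delta(\varepsilon_{l-1})$ is the whole measure of $\mathcal T$. Since $P(|y_l|\le3h\mid\varepsilon_{l-1})\le Ch$, this case has probability at most
$$\sum_{1\le l<i}\Gamma_{i-l}\,E\big[\delta(\varepsilon_{l-1});\,|y_l|\le3h\big]\le Chnw=Ch2^{-m}.$$

Finally suppose that $|y_i|\le2h$ and (a) holds, so that $|y_{i'}|\le1/2$. Condition on $i'$ and on everything before step $i'$. The subsequent chain is the conditioned chain of Step 2. If (c) fails, take the last offending $l$. Either $l=i'+n$, or
$$y_{i'}-y_l\in\mathcal T\setminus(\mathcal T+1/n+\varepsilon_l).$$
By (3.10) and (3.11), the conditional probability of this is at most $C\bar kw+Cnw\le C2^{-m}$. This proves (3.12).

*Step 4: summation over scales.* Put $\mathcal G_3=\emptyset$, for which (3.12) holds trivially. Use (3.9) at the first $m$ for which $\mathcal G_m$ occurs. On $\{G\in\mathcal K,\ |y_i|\le2h\}$ this gives
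$$\lambda_i\le1_{\{|\varepsilon_i|>u\}}+1_{\{|\varepsilon_i|\le u\}}\Big(\sum_{m=4}^MR_m1_{\mathcal G_{m-1}^c}+1_{\mathcal G_M^c}\Big).$$
The tail of $S_i$ gives $ER_m\le C\Delta u_m^{-\alpha}(\log n)^{7\alpha/2}$, and $7\alpha/2<2$. By (3.12), the integral in the claim is at most
$$Ch\Big(\Delta u^{-\alpha}+\Delta u^{-\alpha}\log^2n\sum_m2^{-m(1-\alpha(s+1))}+2^{-M}\Big).$$
The series converges because $\alpha(s+1)<1$. Since $\Delta u^{-\alpha}=N/n$ and $2^{-M}\le2N/n$, the claim follows. ∎

We can now finish the proof. By Claim 4, the integral of $\sum_i\omega(x_i)^2\lambda_i$ over $\{G\in\mathcal K\}$ is at most
$$Ch^{2\gamma+1}N\log^2n=Cc_2^{2\gamma+1}.$$
For small $c_2$, Markov's inequality and Claim 3 give $\mathbb Q_0(\mathcal E)\ge1/2$. By Claim 2,
$$\mathbb Q_0(\mathcal A^c)+\mathbb Q_+(\mathcal A)+\mathbb Q_-(\mathcal A)\ge e^{-1}\mathbb Q_0(\mathcal E)\ge\frac1{2e}.$$
The event $\{G\notin\mathcal K\}$ has mass $o(1)$ under each $\mathbb Q_\iota$. Claim 1 therefore yields (3.4). Finally, $h^\gamma\ge cN^{-\gamma/(2\gamma+1)}/\log n$.

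If $\alpha\ge\alpha_*$, use no combs and take $h=c_2n^{-1/(2\gamma+1)}$. Then $\tau=\mathrm{id}$ and $\pi_\iota=\lambda_i=1$, and Claims 1 and 2 hold as before. The $x_i$ have uniformly bounded densities, so $E\sum_i\omega(x_i)^2\le Cnh^{2\gamma+1}$. The same argument gives (3.4). ∎

### 3.3. Proof of Theorem 2.3

All bounds below are uniform on $\Theta$. Write $t_0=\Delta U^{-\alpha}$, and let $\|\eta\|$ be the norm in $L^2(0,1)$. The constant in $\Lambda_n$ may change from line to line. We prove two claims.

**Claim 5.** *At most $Cnh/\log n$ indices are placed in lists. With probability tending to one, every usable $i$ satisfies*
$$|\hat x_{i+1}-\Phi_\Delta(x_i)|\le u_*\log n.\tag{3.13}$$

**Claim 6.** *We have $\|\eta\|\le\Lambda_n$. If $i$ is usable and satisfies (3.13), then*
$$E[W_i\mid x_0,\dots,x_i]=a(x_i)+O(\|\eta\|\Delta),\qquad E[W_i^2\mid x_0,\dots,x_i]\le C\|\eta\|^2/t_0.$$

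*Proof of Claim 5.* Each addition to a list at least doubles $\det V_{\mathcal I}$. A list of size $k$ therefore satisfies
$$2^ku_*^{2\lceil s\rceil}\le(1+k\lceil s\rceil)^{\lceil s\rceil},$$
so $k\le C\log n$. Each of the $2h/d$ cells thus stores at most $C\log^2n$ indices. This is the first assertion.

Call a stored index $j$ an *outlier* if $|x_{j+1}-\Phi_\Delta(x_j)|>u_*$. Whether $j$ is stored is decided by $x_0,\dots,x_j$. Given these, it is an outlier with probability at most $C/\log^3n$, by Lemma 3.1 and (3.2). A cell therefore has more than $\lceil\log n\rceil$ outliers with probability at most $(C/\log n)^{\log n}$. There are at most $n$ cells. So with probability tending to one, a majority of the lists of every cell contain no outlier.

Since $\Phi_\Delta-\mathrm{id}=\int_0^\Delta b\circ\Phi_t\,dt$, we have $\|\Phi_\Delta-\mathrm{id}\|_{(s)}\le C\Delta$. On each cell, therefore,
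$$\Phi_\Delta(x)-x=\beta^\top\phi(x)+O(u_*),\qquad|\beta|\le C.$$
For a list without outliers, $x_{j+1}-x_j=\beta^\top\phi(x_j)+e_j$ with $|e_j|\le Cu_*$. If $i$ is usable, then $\phi(x_i)^\top V_{\mathcal I}^{-1}\phi(x_i)\le1$. The Cauchy–Schwarz inequality gives
$$\Big|\phi(x_i)^\top V_{\mathcal I}^{-1}\Big(\sum_{j\in\mathcal I}\phi(x_j)e_j-u_*^2\beta\Big)\Big|\le\Big(\sum_{j\in\mathcal I}e_j^2\Big)^{1/2}+u_*|\beta|\le Cu_*\sqrt{\log n}.$$
Up to $O(u_*)$, the left side is the prediction error of that list. Taking the median gives (3.13). ∎

*Proof of Claim 6.* The quantity $1/\|\eta\|$ is the distance from $v^\alpha$ to the span of $\{v^p:p\in\mathcal M\}$. The classical formula for this distance [2, Section 4.2] gives
$$\|\eta\|=\sqrt{2\alpha+1}\prod_{p\in\mathcal M}\frac{p+\alpha+1}{p-\alpha}\le2\exp\Big(6\sum_{p\in\mathcal M}\frac1p\Big),$$
where we used $p\ge2\alpha$. The sum is $O(\log\log n)$ for the first choice of $A,J,K$, and $O(\sqrt{\log n})$ for the second. Thus $\|\eta\|\le\Lambda_n$.

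We have $\Delta\le t_0\le A^{-\alpha}/\log^3n$. If $\alpha<\alpha_*$, then also $t_0\le N/n$, which is a negative power of $n$. In both cases a large $C_0$ ensures that
$$(2/A)^{2J}+(Lt_0)^K\le n^{-2}\le\Delta t_0.$$

Let $|\vartheta|\le1/A$, $t=a(x_i)t_0$ and $Y=\vartheta+Z_t$, with $\vartheta$ and $t$ held fixed. In the following formula, expand the cosine to order $2J$ and the exponential to order $K$. The moment conditions on $\eta$ leave only the coefficient of $v^\alpha$:
$$E\psi(Y)=\int_0^1\big(1-\cos(v\vartheta)e^{-tv^\alpha}\big)\eta(v)\,dv=t+O(\|\eta\|\Delta t_0).$$
The same conditions give $|\psi(y)|\le2\|\eta\|\min(1,|y|^{2J+2})$. Hence
$$|\psi(Y)|\le2\|\eta\|\big[(2/A)^{2J}+\min(1,2|Z_t|)\big].$$
By (3.2), $E|\psi(Y)|\le C\|\eta\|t_0$ and $E\psi(Y)^2\le C\|\eta\|^2t_0$.

For $|x_i|\le1$ we have $\bar a_\Delta(x_i)=\Delta a(x_i)(1+O(\Delta))$. By Lemma 3.1, the conditional density of $(x_{i+1}-\hat x_{i+1})/U$ is $1+O(\Delta)$ times the density of $Y$, with $\vartheta=(\Phi_\Delta(x_i)-\hat x_{i+1})/U$. Under (3.13), $|\vartheta|\le1/A$. Since $W_i$ is the value of $\psi$ divided by $t_0$, the claim follows. ∎

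It remains to analyse the least squares fit. Let $\mathbf v_i=(1,x_i/h,\dots,(x_i/h)^{\lceil\gamma\rceil-1})^\top$, and divide $[-h,h]$ into $2\lceil\gamma\rceil$ equal intervals. We have $nh\to\infty$ and $Th^{1-\alpha}\to\infty$. By Lemma 3.2 and Claim 5, with probability tending to one, each interval contains between $cnh$ and $Cnh$ usable points.

Choosing one point from every second interval gives a Vandermonde matrix with bounded inverse. There are at least $cnh$ disjoint such choices, so
$$\sum_{i\text{ usable}}\mathbf v_i\mathbf v_i^\top\ge cnh\,\mathrm{Id}.$$

Both usability and (3.13) are determined by $x_0,\dots,x_i$. Hence the sum of $\mathbf v_i\big(W_i-E[W_i\mid x_0,\dots,x_i]\big)$ over usable indices satisfying (3.13) is a martingale. By Claim 6 and Lemma 3.2, its second moment is at most $C\|\eta\|^2nh/t_0$.

Since $\|a\|_{(\gamma)}\le C$, Taylor's formula now gives
$$|\hat a-a(0)|=O_P\Big(h^\gamma+\|\eta\|\Delta+\frac{\|\eta\|}{\sqrt{nht_0}}\Big).$$
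Here $h^\gamma=r_n\log^\gamma n$ and $\Delta\le n^{-1/2}\le r_n$. Also $nt_0=TU^{-\alpha}\ge N/\Lambda_n$ and $(Nh)^{-1/2}\le r_n$. The error is thus $O_P(\Lambda_nr_n)$, and the same holds for $\hat\sigma_n$ by (C.2). Enlarging the constant in $\Lambda_n$ gives the stated convergence.

If $b$ is known, declare every index with $|x_i|\le h$ usable. Put $\hat x_{i+1}=\Phi_\Delta(x_i)$ and $u_*=(\Delta\log^3n)^{1/\alpha}$, and use the second choice of $A,J,K$. Then $nt_0\ge n/\Lambda_n$, and the argument applies with $N$ replaced by $n$. ∎
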